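\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Deterministic Kernel Matrix Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large-scale kernel methods approximate an $n\times n$ kernel matrix from a small number of its entries. The known methods that read a nearly optimal number of entries choose them at random. Bhattacharjee et al.\ (ITCS 2024) showed that a deterministic algorithm can approximate every positive semidefinite matrix with entries in $[-1,1]$ to spectral error $\eps n$ from $O(n/\eps^2)$ entries, and asked whether $O(n/\eps)$ entries suffice. We prove that they do, which is optimal. More generally, for every positive semidefinite matrix and every $k$, our algorithm reads $O(nk)$ entries and returns a Nystr\"om approximation whose spectral error is at most $1/k$ times the sum of all but the $k$ largest eigenvalues. This gives deterministic algorithms for kernel ridge regression and kernel $k$-means whose numbers of kernel evaluations match the lower bounds for randomized algorithms. We also show that two rounds of queries suffice to come within a factor $O(\log^3(2/\eps))$ of $n/\eps$, while one round needs $\Omega(n/\eps^2)$ entries. Finally, we settle a second question of the same authors. For indefinite matrices the deterministic complexity is $\Theta(n/\eps^4)$, with or without adaptivity.
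\end{abstract}

\section{Introduction}
This paper is about \emph{deterministic} approximation of kernel matrices. Kernel ridge regression, kernel PCA and kernel $k$-means all access the data through a positive semidefinite (PSD) matrix $K\in\R^{n\times n}$, and each entry of $K$ costs one kernel evaluation. The task is to read few entries and still produce a matrix that is close to $K$ in spectral norm.

Randomized algorithms do this almost optimally. If $|K_{ij}|\le1$, a Nystr\"om approximation built from random columns has error $\eps n$ with good probability and reads $O((n/\eps)\log(1/\eps))$ entries \cite{MM17,BDMRSW}. No deterministic rule that reads only the diagonal and whole columns can imitate this. After it has seen $n/2$ columns of the identity matrix, the unread principal submatrix may still be all ones.

Bhattacharjee, Dexter, Musco, Ray, Sachdeva and Woodruff \cite{BDMRSW} showed that the $O(n/\eps^2)$ entries on the edges of an expander suffice for all such matrices. They proved a lower bound of $\Omega(n/\eps)$, and an upper bound of $O((n/\eps)\log n)$ when the entries lie in $\{-1,0,1\}$. They left two questions open.
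\begin{enumerate}
\item[a)] Can a deterministic algorithm approximate every PSD matrix with bounded entries to error $\eps n$ from $O(n/\eps)$ entries? (See \cite[Section 1.1.2]{BDMRSW}.)
\item[b)] For an indefinite matrix $A$ and error $\eps\max\{n,\|A\|_*\}$, non-adaptive algorithms need $\Omega(n/\eps^4)$ entries, but their lower bound for adaptive algorithms is only $\Omega(n/\eps^2)$. Does adaptivity help? (See the paragraph before \cite[Theorem 7]{BDMRSW}.)
\end{enumerate}

Our main result (Theorem~\ref{thm:main}) gives a positive answer to the first question, in a form that needs no bound on the entries. From $O(nk)$ entries it finds $O(k)$ columns whose Nystr\"om approximation has spectral error at most $\frac1k\sum_{j>k}\sigma_j(K)$. The algorithm also returns a certified bound on its own error. As a consequence, $O(n(1+d_\lambda/\eps))$ kernel evaluations suffice for ridge regression with effective dimension $d_\lambda$, and $O(nk/\eps)$ suffice for kernel PCA and kernel $k$-means. The corresponding results of \cite{MM17} are randomized and carry an additional logarithmic factor.

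Next, we ask how much adaptivity is needed. A set of entries fixed in advance must have size $\Omega(n/\eps^2)$, whatever is computed from it (Claim~\ref{cl:one}). In contrast, two rounds bring the count down to $O((n/\eps)\log^3(2/\eps))$ (Theorem~\ref{thm:two}). The first round reads diagonal blocks, and the second links these blocks by expanders of several different degrees.

Finally, we give a negative answer to the second question (Theorem~\ref{thm:indef}). We raise the adaptive lower bound to $\Omega(n/\eps^4)$ and remove a factor $\log^4(1/\eps)$ from the non-adaptive upper bound, so that the two agree.

{\bf Notation}: The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$ and the nuclear norm $\|\cdot\|_*$. The matrix $J$ has all entries equal to one, $\circ$ is the entrywise product, and $A_{R,S}$ is the submatrix with rows $R$ and columns $S$. For a PSD matrix $C$ with eigenvalues $\sigma_1(C)\ge\sigma_2(C)\ge\cdots$, we write $[C]_k$ for its truncation to the $k$ largest eigenvalues. For $\lambda\ge0$ we put
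\[
\tau_k(C)=\sum_{j>k}\sigma_j(C),\qquad d_\lambda(C)=\sum_{j:\,\sigma_j(C)>0}\frac{\sigma_j(C)}{\sigma_j(C)+\lambda}.
\]
All projections are orthogonal. Recall that $\tau_k(C)$ is the minimum of $\tr((I-\Pi)C)$ over projections $\Pi$ of rank at most $k$. All implied constants are absolute.

{\bf Paper Organization}: Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:def} sets up the query model and three tools. Section~\ref{sec:results} contains the theorems. Section~\ref{sec:disc} shows what deterministic algorithms cannot do, and Section~\ref{sec:proof} proves the main theorem. The remaining proofs are in the appendix.

\section{Related work}\label{sec:related}
{\bf Randomized kernel approximation}: Williams and Seeger \cite{WS01} brought the Nystr\"om method to kernel learning. Musco and Musco \cite{MM17} reach spectral error $\lambda$ with $O(nd_\lambda\log d_\lambda)$ kernel evaluations by recursive leverage score sampling. Fernandez, Woodruff and Yasuda \cite{FWY19} proved lower bounds of $\Omega(nd_\lambda/\eps)$ evaluations for approximating the ridge regression solution and $\Omega(nk/\eps)$ for kernel $k$-means. Both hold for randomized algorithms. Low-rank approximation of a PSD matrix with relative error in Frobenius norm is possible from $nk/\eps$ entries, up to logarithmic factors \cite{MW17,BCW20}. Claim~\ref{cl:frob} shows that randomness cannot be removed from that result.

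{\bf Sampling along expanders}: Heiman, Schechtman and Shraibman \cite{HSS14} and Bhojanapalli and Jain \cite{BJ14} complete matrices from the entries on a fixed graph with a large spectral gap. In particular, \cite[Theorem 4.1]{BJ14} bounds the spectral error of the rescaled sample in terms of the second singular value of the graph and the row norms of the factors. The PSD form of this bound is \cite[Theorem 2]{BDMRSW}. Our Lemma~\ref{lem:schur} is the same inequality with blocks in place of rows. The way we trade degree against block size in Theorem~\ref{thm:two} resembles multilevel Monte Carlo \cite{Giles08}.

{\bf Deterministic sketches}: The barrier method of Batson, Spielman and Srivastava \cite{BSS12} deterministically selects a few vectors that approximate a covariance matrix. Cohen, Nelson and Woodruff \cite{CNW16} extended it from rank to stable rank, and Cohen et al.\ \cite{CEMMP15} used it to preserve the costs of all rank-$k$ projections. Lemmas~\ref{lem:bss} and~\ref{lem:reduce} are versions of these known results, which we prove for completeness. The form of our error bound is that of Frequent Directions \cite{GLPW16}. These methods take explicit feature vectors as input, and running them directly on a kernel matrix reads all $n^2$ entries.

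We apply the barrier method along a merge-and-reduce tree \cite{BS80}, with an accuracy that depends on the level as in \cite{HM04}. Calandriello, Lazaric and Valko \cite{CLV17} merge randomly sampled kernel dictionaries along such a tree. What Theorem~\ref{thm:main} adds is that the deterministic version can be run on small principal submatrices alone, at a total cost of $O(nk)$ entries.

\section{Problem Definition \& Assumptions}\label{sec:def}
An algorithm is given $n$ and may read entries of an unknown matrix. It uses no randomness and must be correct on every admissible input. It works in $r$ \emph{rounds} if it reads $r$ batches of entries, each chosen from the values seen in earlier batches. A one-round algorithm is called non-adaptive. The cost is the number of entries read. When we count operations, we assume exact real arithmetic and charge $O(m^3)$ for an $m\times m$ symmetric eigendecomposition.

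{\bf Assumptions on the matrix}: Each result uses one or both of the following.
\begin{itemize}
\item {\bf A1} \quad The matrix is symmetric and PSD.
\item {\bf A2} \quad All its entries lie in $[-1,1]$.
\end{itemize}
Under A1 we write $K=\Phi^T\Phi$, where $\Phi$ has columns $\phi_1,\dots,\phi_n\in\R^n$. The algorithm does not know $\Phi$. However, factoring $K_{S,S}$ gives it an isometric copy of the vectors $\phi_i$, $i\in S$. Let $\Phi_S$ be the matrix of these vectors and $P_S$ the projection onto their span. The \emph{Nystr\"om approximation} on $S$ is
\begin{equation}\label{eq:nys}
K^S=K_{[n],S}\,(K_{S,S})^{\dagger}\,K_{S,[n]}=\Phi^TP_S\Phi ,
\end{equation}
where $\dagger$ is the pseudoinverse. It is determined by $n|S|$ entries.

{\bf Selecting vectors}: We use the barrier method \cite{BSS12,CNW16} in the following form, which is proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:bss}
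Let $C=\sum_{i=1}^m z_iz_i^T$ and $\lambda\ge0$. Let $d$ and $q$ be positive integers with $d\ge d_\lambda(C)$. From the Gram matrix of the $z_i$ one can deterministically compute, in $O(dq^2m^3)$ operations, weights $w_i\ge0$ of which at most $8dq^2$ are nonzero, such that $\wt C=\sum_iw_iz_iz_i^T$ satisfies
\[
-\tfrac1q(C+\lambda I)\preceq \wt C-C\preceq\tfrac1q(C+\lambda I).
\]
\end{lemma}

{\bf Sampling patterns}: We call $W\in\R^{N\times N}$ a \emph{$\gamma$-pattern} if it is a weighted bipartite expander in the following sense.
\begin{itemize}
\item {\bf G1} \quad The entries of $W$ are nonnegative, and at most $144N/\gamma^2$ of them are nonzero.
\item {\bf G2} \quad $\|W-J\|\le\gamma N$.
\end{itemize}
A $\gamma$-pattern can be computed for every $N$ and every $\gamma>0$. For $\gamma\ge1$ take $W=0$. Otherwise apply Lemma~\ref{lem:bss} to the $N^2$ vectors $(e_a,e_b)\in\R^{2N}$, with $\lambda=0$, $d=2N$ and $q=\lceil2/\gamma\rceil\le3/\gamma$. Let $W_{ab}$ be the weight of $(e_a,e_b)$. Then $\|C\|=2N$ and $W-J$ is an off-diagonal block of $\wt C-C$, so G1 and G2 hold.

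\begin{lemma}\label{lem:schur}
Let $E$ be a real matrix, and let $X_a$ and $Y_b$ be matrices with a common number of rows. The block matrix whose $(a,b)$ block is $E_{ab}X_a^TY_b$ has norm at most $\|E\|\cdot\max_a\|X_a\|\cdot\max_b\|Y_b\|$.
\end{lemma}
\begin{proof}
It equals $\diag(X_a)^T\,(E\otimes I)\,\diag(Y_b)$.
\end{proof}

\section{Main Results}\label{sec:results}
We give three theorems. The first comes within a polylogarithmic factor of $n/\eps$ in the smallest possible number of rounds. The second, which is our main result, uses more rounds, removes that factor and drops A2. The third treats matrices that satisfy only A2.

\subsection{Approximation in two rounds}
\begin{theorem}\label{thm:two}
Let $0<\eps<1$. There is a deterministic two-round algorithm that, for every $K$ satisfying A1 and A2, reads $O((n/\eps)\log^3(2/\eps))$ entries and returns $\wt K$ with $\|K-\wt K\|\le\eps n$.
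\end{theorem}

By Lemma~\ref{lem:schur}, blocks of large norm need an expander of high degree. The proof rests on the fact that the part of a block that has large norm is spanned by few of its columns. An edge between two such parts costs few entries, and this saving pays for the higher degree.

\begin{proof}
Let $L$ be the smallest positive integer with $2^L\ge4L^3/\eps$, and put $s=2^L$. Then $s=O(\eps^{-1}\log^3(2/\eps))$, so it suffices to read $O(ns)$ entries. If $s\ge n$ we read all of $K$. Otherwise, split $[n]$ into $N=\lceil n/s\rceil\le2n/s$ blocks of size at most $s$. Let $\Phi_b$ hold the columns of $\Phi$ in block $b$, and let $C_b=\Phi_b\Phi_b^T$. By A2, $\tr C_b\le s$.

\emph{First round.} Read the diagonal blocks, which contain at most $ns$ entries. For each block $b$ and each $1\le j<L$, apply Lemma~\ref{lem:bss} to the columns of $\Phi_b$ with $\lambda=s/2^j$, $d=2^j$ and $q=2$. This is allowed because $d_\lambda(C_b)\le\tr(C_b)/\lambda\le2^j$. It selects at most $32\cdot2^j$ indices and gives $C_b\preceq2\wt C+(s/2^j)I$, where the range of $\wt C$ is spanned by the selected vectors.

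Let $S_{b,j}$ be the union of the selections made for $1,\dots,j$. Let $S_{b,0}$ be empty and let $S_{b,L}$ be the whole block. These sets are nested, and $|S_{b,j}|\le64\cdot2^j$. Write $P_{b,j}=P_{S_{b,j}}$. Multiplying the bound on $C_b$ by $I-P_{b,j}$ on both sides gives
\[
\|(I-P_{b,j})\Phi_b\|^2\le s/2^j\qquad(0\le j<L),
\]
where the case $j=0$ follows from the trace bound. For $1\le j\le L$ define
\[
\Psi_{b,j}=(P_{b,j}-P_{b,j-1})\Phi_b=P_{b,j}(I-P_{b,j-1})\Phi_b .
\]
Then
\begin{equation}\label{eq:pieces}
\Phi_b=\sum_{j=1}^L\Psi_{b,j},\qquad\|\Psi_{b,j}\|^2\le 2s/2^j .
\end{equation}
The columns of $\Psi_{b,j}$ lie in the range of $P_{b,j}$. Hence $\Psi_{b,j}=\Phi_{S_{b,j}}Z_{b,j}$ for a matrix $Z_{b,j}$ that can be computed from the diagonal block $b$. It follows that
\begin{equation}\label{eq:edge}
\Psi_{a,i}^T\Psi_{b,j}=Z_{a,i}^T\,K_{S_{a,i},S_{b,j}}\,Z_{b,j}
\end{equation}
can be computed from $O(2^{i+j})$ further entries.

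\emph{Second round.} For $1\le i,j\le L$, take an $N\times N$ $\gamma_{ij}$-pattern $W^{ij}$ with $\gamma_{ij}=L\,2^{(i+j)/2}/s$. Compute \eqref{eq:edge} whenever $W^{ij}_{ab}\ne0$. By G1, the number of entries read is
\[
\sum_{i,j}\frac{144Ns^2}{L^2\,2^{i+j}}\cdot O(2^{i+j})=O(Ns^2)=O(ns).
\]
Return the matrix $\wt K$ whose $(a,b)$ block is $\sum_{i,j}W^{ij}_{ab}\,\Psi_{a,i}^T\Psi_{b,j}$.

By \eqref{eq:pieces}, the $(a,b)$ block of $\wt K-K$ is $\sum_{i,j}(W^{ij}-J)_{ab}\,\Psi_{a,i}^T\Psi_{b,j}$. Applying Lemma~\ref{lem:schur} and G2 to each pair $(i,j)$, we obtain
\[
\|\wt K-K\|\le\sum_{i,j}\gamma_{ij}N\cdot\frac{2s}{2^{(i+j)/2}}=2L^3N\le\frac{4L^3n}{s}\le\eps n.\qedhere
\]
\end{proof}

\subsection{Nystr\"om approximation}
The next theorem applies to every PSD matrix, and its error depends only on the tail of the spectrum. It is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:main}
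Let $1\le k\le n$. There is a deterministic algorithm that, for every $K$ satisfying A1, reads $O(nk)$ entries and returns a set $S$ of at most $216k$ indices, the factors of $K^S$ in \eqref{eq:nys}, and a number $\beta$, such that
\[
0\preceq K-K^S\preceq\beta I\qquad\text{and}\qquad\beta\le\frac{\tau_k(K)}{k}.
\]
It uses $O(\log(2n/k))$ rounds and $O(nk^3)$ operations.
\end{theorem}

Under A2 we have $\tau_k(K)\le\tr K\le n$, and in all cases $\tau_n(K)=0$. Taking $k=\min\{n,\lceil1/\eps\rceil\}$ therefore answers question a).

\begin{corollary}\label{cor:eps}
Let $0<\eps<1$. For every $K$ satisfying A1 and A2, a deterministic algorithm reads $O(n/\eps)$ entries and returns a PSD matrix $\wt K$ of rank $O(1/\eps)$ with $\|K-\wt K\|\le\eps n$.
\end{corollary}

This is optimal. By \cite[Theorem 10]{BDMRSW}, a deterministic algorithm needs $\Omega(n/\eps)$ entries even to approximate the eigenvalues of a PSD matrix with entries in $\{0,1\}$ to within $\eps n$ (for $\eps$ at least of order $1/n$). The theorem also has the following consequences for learning.

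\begin{corollary}\label{cor:learn}
Let $K$ satisfy A1 and let $0<\eps\le1$.
\begin{enumerate}
\item[(i)] \emph{Ridge regression.} Given $\lambda>0$, but not $d_\lambda(K)$, a deterministic algorithm reads $O(n(1+d_\lambda(K)/\eps))$ entries and returns $K^S$ such that, for all $y\in\R^n$,
\[
\|(K^S+\lambda I)^{-1}y-(K+\lambda I)^{-1}y\|\le\eps\,\|(K+\lambda I)^{-1}y\|.
\]
\item[(ii)] \emph{PCA and $k$-means.} Given $1\le k\le n$, a deterministic algorithm reads $O(nk/\eps)$ entries and returns $K^S$ with $\|K-[K^S]_k\|_*\le(1+\eps)\|K-[K]_k\|_*$. Moreover, for $\rho\ge1$, every $\rho$-approximate kernel $k$-means clustering for $K^S$ is $(\rho+\eps)$-approximate for $K$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:learn}. The counts for ridge regression and $k$-means match the lower bounds of \cite{FWY19} up to constant factors, in the parameter ranges where those bounds apply. In these ranges, randomness does not reduce the order of the worst-case number of kernel evaluations.

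\subsection{Indefinite matrices}
Without A1 we measure the error relative to $\max\{n,\|A\|_*\}$, as in \cite{BDMRSW}. For a PSD matrix satisfying A2 this quantity equals $n$.

\begin{theorem}\label{thm:indef}
\begin{enumerate}
\item[(i)] Let $0<\eps<1$ and let $W$ be an $n\times n$ $\gamma$-pattern with $\gamma=\eps^2/400$, so that $W$ has $O(n/\eps^4)$ nonzero entries. Every $A\in\R^{n\times n}$ satisfying A2 obeys
\[
\|A-A\circ W\|\le\eps\max\{n,\|A\|_*\}.
\]
\item[(ii)] Let $n^{-1/2}\le\eps\le1/40$. Suppose that a deterministic algorithm, with any number of rounds, estimates $\|A\|$ to within $\eps\max\{n,\|A\|_*\}$ for every symmetric $A\in\{0,1\}^{n\times n}$. Then it reads $\Omega(\min\{n^2,n/\eps^4\})$ entries in the worst case.
\end{enumerate}
\end{theorem}

This answers question b). Part (i) refines the $O(n\log^4(1/\eps)/\eps^4)$ bound of \cite[Theorems 4 and 5]{BDMRSW}, which uses the same estimator. Part (ii) modifies the non-adaptive argument of \cite[Theorem 6]{BDMRSW} so that every answer is zero, which allows the hard rows to be chosen after the algorithm has stopped. Both parts are proved in Appendix~\ref{app:indef}.

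\section{Discussion}\label{sec:disc}
Theorem~\ref{thm:indef} shows that A1 is essential for the rate $n/\eps$. Here we examine two other features of our results, namely adaptivity and the choice of norm.

It is known that an approximation of $J$ to error $\eps n$ must have $\Omega(n/\eps^2)$ nonzero entries \cite[Theorem 3]{BDMRSW}. That bound restricts only sparse outputs. It leaves open whether a better decoder, such as a semidefinite program, could work from a smaller fixed sample. The next claim rules this out, so the two rounds of Theorem~\ref{thm:two} cannot be reduced to one.

\begin{claim}\label{cl:one}
Let $n\ge2$ and $0<\eps\le1/16$. Suppose that a deterministic one-round algorithm returns a matrix $\wt K$, of any form, with $\|K-\wt K\|\le\eps n$ for every $K$ satisfying A1 and A2. Then it reads at least $\min\{n^2/16,\ n/(512\eps^2)\}$ entries.
\end{claim}

Corollary~\ref{cor:learn}(ii) gives relative error in nuclear norm. Randomized algorithms also achieve a constant approximation factor in Frobenius norm from $nk$ entries, up to logarithmic factors \cite{MW17,BCW20}. Deterministic algorithms need polynomially more, and Theorem~\ref{thm:main} again attains the optimal number.

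\begin{claim}\label{cl:frob}
Let $1\le k\le n/576$. Consider the task of returning, for every $K$ satisfying A1, a matrix $X$ of rank at most $k$ with $\|K-X\|_F\le2\|K-[K]_k\|_F$. For deterministic algorithms, $\Theta(n^{3/2}k^{1/2})$ entries are necessary and sufficient.
\end{claim}

Both claims are proved in Appendix~\ref{app:claims}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We work with the covariance $\Phi\Phi^T=\sum_i\phi_i\phi_i^T$, which has the same eigenvalues as $K$. It is a sum over data points, so a group of points can be replaced by a weighted subset without reading any entry outside that group. The proof has two parts: a) a condition on a weighted subset that certifies the Nystr\"om error, and b) a construction of such a subset by repeatedly merging groups and reducing them.

{\bf The certificate}: The following standard observation bounds the error without reference to the unread entries.

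\begin{lemma}\label{lem:cert}
If $\Phi\Phi^T\preceq\sum_{i\in S}w_i\phi_i\phi_i^T+\beta I$ for some weights $w_i$ and some $\beta\ge0$, then $0\preceq K-K^S\preceq\beta I$.
\end{lemma}

{\bf One reduction}: The error made in reducing a group is proportional to the tail $\tau_k$ of that group. To add up these errors, we compare every tail with the cost of a single projection, onto the top $k$ eigenvectors of $\Phi\Phi^T$. The algorithm does not know this projection, so a reduction has to control the costs of all projections at once.

\begin{lemma}\label{lem:reduce}
Let $C=\sum_{i=1}^mv_iv_i^T$, and let $k$ and $q$ be positive integers. From the Gram matrix of the $v_i$ one can deterministically compute, in $O(kq^2m^3)$ operations, weights $w_i\ge0$ of which at most $24kq^2$ are nonzero, such that $\wt C=\sum_iw_iv_iv_i^T$ satisfies:
\begin{itemize}
\item[(a)] $(1-\frac1q)\,C\preceq\wt C+\frac{\tau_k(C)}{kq}I$;
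\item[(b)] $\tr((I-\Pi)\wt C)\le(1+\frac6q)\tr((I-\Pi)C)$ for every projection $\Pi$ of the ambient space with rank at most $k$.
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. We apply Lemma~\ref{lem:reduce} with an accuracy that improves polynomially from one level of the tree to the next. The errors then form a convergent series. So do the costs, because the number of groups halves at each level.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H\ge0$ be the smallest integer with $2^Hk\ge n$, so that $2^H\le2n/k$. Put
\[
q_h=20h(h+1)\quad(1\le h\le H),\qquad q_{H+1}=3,
\]
and note that $\sum_{h\le H}1/q_h\le1/20$. Split $[n]$ into $2^H$ groups of size at most $k$, some possibly empty. Give every index the weight $\omega_i=1$, and call an index \emph{active} while its weight is positive. For $h=1,\dots,H+1$, stage $h$ proceeds as follows.
\begin{enumerate}
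\item If $h\le H$, merge the groups in pairs. (In stage $H+1$ only one group is left.)
\item In each group, read the principal submatrix of $K$ on the active indices.
\item In each group, apply Lemma~\ref{lem:reduce} with $q=q_h$ to the vectors $\sqrt{\omega_i}\,\phi_i$ of the active indices. Multiply each $\omega_i$ by the weight that the lemma returns.
\end{enumerate}
Let $S$ be the set of indices that are active at the end, and read the columns of $K$ indexed by $S$. We have $|S|\le24k\cdot3^2=216k$.

\medskip\noindent{\bf Bounding the number of entries:}
Stage $h$ treats at most $2^{H+1-h}\le4n/(k2^h)$ groups. Each of them has at most $2k$ active indices if $h=1$, and at most $48kq_{h-1}^2$ otherwise. In both cases this is $O(kh^4)$. The total number of entries read is therefore at most
\[
216nk+\sum_{h\ge1}\frac{4n}{k2^h}\cdot O(k^2h^8)=O(nk).
\]
In the same way, the number of operations is $\sum_h\frac{4n}{k2^h}\,O(k^4h^{16})=O(nk^3)$. There are at most $H+2$ rounds.

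\medskip\noindent{\bf Bounding the tails:}
Let $C_h=\sum_{i=1}^n\omega_i\phi_i\phi_i^T$, with the weights as they stand after stage $h$. Thus $C_0=\Phi\Phi^T$. Let $r_h$ be the sum, over the groups of stage $h$, of the values $\tau_k(C)$ that occur in the calls to Lemma~\ref{lem:reduce}. The algorithm can compute $r_h$ from the submatrices it has read.

Let $\Pi$ be the projection onto $k$ top eigenvectors of $C_0$, and put $t_h=\tr((I-\Pi)C_h)$. Then $t_0=\tau_k(K)$. The input matrices $C$ of stage $h$ sum to $C_{h-1}$, and the output matrices $\wt C$ sum to $C_h$. Summing the inequality $\tau_k(C)\le\tr((I-\Pi)C)$ over the groups gives $r_h\le t_{h-1}$. Summing Lemma~\ref{lem:reduce}(b) gives $t_h\le(1+6/q_h)t_{h-1}$. Hence
\begin{equation}\label{eq:tails}
r_h\le e^{6/20}\,\tau_k(K)\le1.35\,\tau_k(K)\qquad(1\le h\le H+1).
\end{equation}

\medskip\noindent{\bf Bounding $\|K-K^S\|$:}
Summing Lemma~\ref{lem:reduce}(a) over the groups of stage $h$ gives
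\[
\Big(1-\frac1{q_h}\Big)C_{h-1}\preceq C_h+\frac{r_h}{kq_h}I .
\]
Let $p=\prod_{h=1}^{H+1}(1-1/q_h)$, so that $p\ge\frac{19}{20}\cdot\frac23=\frac{19}{30}$. Each factor lies in $(0,1)$, so chaining these inequalities yields
\[
C_0\preceq\frac1p\,C_{H+1}+\beta I,\qquad\text{where}\quad\beta=\frac1{pk}\sum_{h=1}^{H+1}\frac{r_h}{q_h}.
\]
The algorithm returns this $\beta$. Only indices in $S$ contribute to $C_{H+1}$, so Lemma~\ref{lem:cert} gives $0\preceq K-K^S\preceq\beta I$. Finally, by \eqref{eq:tails},
\[
\beta\le\frac{30}{19}\Big(\frac1{20}+\frac13\Big)\cdot1.35\cdot\frac{\tau_k(K)}k\le\frac{\tau_k(K)}k.\qedhere
\]
\end{proof}

\section{Conclusions}
We have determined, up to constant factors, how many entries a deterministic algorithm must read to approximate a matrix with bounded entries to spectral error $\eps\max\{n,\|A\|_*\}$. For $\eps$ below a small constant, and as long as the count is well below $n^2$, the answers are as follows.
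\begin{center}
\begin{tabular}{l|cc}
 & one round & any number of rounds\\\hline
PSD & $\Theta(n/\eps^2)$ & $\Theta(n/\eps)$\\
indefinite & $\Theta(n/\eps^4)$ & $\Theta(n/\eps^4)$
\end{tabular}
\end{center}
The one-round PSD upper bound, the adaptive PSD lower bound and the one-round indefinite lower bound are from \cite{BDMRSW}. The other bounds are proved here.

Two questions remain. We do not know whether the factor $\log^3(2/\eps)$ in Theorem~\ref{thm:two} can be removed while keeping the number of rounds constant. Also, the constants in Theorem~\ref{thm:main} are large, and its $O(nk^3)$ operations exceed the roughly $nk^2$ of randomized Nystr\"om methods. It would be useful to have a deterministic method that matches them in time as well as in kernel evaluations.

\begin{thebibliography}{99}\small
\bibitem{BCW20} A.~Bakshi, N.~Chepurko and D.~P.~Woodruff. Robust and sample optimal algorithms for PSD low rank approximation. In \emph{FOCS}, 2020.
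\bibitem{BSS12} J.~Batson, D.~A.~Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 2012.
\bibitem{BS80} J.~L.~Bentley and J.~B.~Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{Journal of Algorithms}, 1980.
\bibitem{BDMRSW} R.~Bhattacharjee, G.~Dexter, C.~Musco, A.~Ray, S.~Sachdeva and D.~P.~Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. In \emph{ITCS}, 2024. Numbering as in arXiv:2305.05826.
\bibitem{BJ14} S.~Bhojanapalli and P.~Jain. Universal matrix completion. In \emph{ICML}, 2014. arXiv:1402.2324.
\bibitem{CLV17} D.~Calandriello, A.~Lazaric and M.~Valko. Distributed adaptive sampling for kernel matrix approximation. In \emph{AISTATS}, 2017.
\bibitem{CEMMP15} M.~B.~Cohen, S.~Elder, C.~Musco, C.~Musco and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015.
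\bibitem{CNW16} M.~B.~Cohen, J.~Nelson and D.~P.~Woodruff. Optimal approximate matrix product in terms of stable rank. In \emph{ICALP}, 2016.
\bibitem{FWY19} M.~Fernandez, D.~P.~Woodruff and T.~Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. In \emph{ICML}, 2019.
\bibitem{GLPW16} M.~Ghashami, E.~Liberty, J.~M.~Phillips and D.~P.~Woodruff. Frequent Directions: Simple and deterministic matrix sketching. \emph{SIAM Journal on Computing}, 2016.
\bibitem{Giles08} M.~B.~Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 2008.
\bibitem{HM04} S.~Har-Peled and S.~Mazumdar. On coresets for $k$-means and $k$-median clustering. In \emph{STOC}, 2004.
\bibitem{HSS14} E.~Heiman, G.~Schechtman and A.~Shraibman. Deterministic algorithms for matrix completion. \emph{Random Structures \& Algorithms}, 2014.
\bibitem{MM17} C.~Musco and C.~Musco. Recursive sampling for the Nystr\"om method. In \emph{NIPS}, 2017.
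\bibitem{MW17} C.~Musco and D.~P.~Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. In \emph{FOCS}, 2017.
\bibitem{WS01} C.~K.~I.~Williams and M.~Seeger. Using the Nystr\"om method to speed up kernel machines. In \emph{NIPS}, 2000.
\end{thebibliography}

\appendix

\section{Proof of Corollary~\ref{cor:learn}}\label{app:learn}
\begin{proof}
(i) Run Theorem~\ref{thm:main} with $k=1,2,4,\dots$, capped at $n$, and stop as soon as $\beta\le\eps\lambda$. This happens at the latest when $k=n$, since then $\beta=0$.

Write $d=d_\lambda(K)$. At most $2d$ eigenvalues of $K$ are at least $\lambda$. So if $k\ge2d$, every $j>k$ has $\sigma_j<\lambda$, and hence $\sigma_j\le2\lambda\,\sigma_j/(\sigma_j+\lambda)$. Summing gives $\tau_k(K)\le2\lambda d$. The search therefore stops once $k\ge2d/\eps$, and it reads $O(n(1+d/\eps))$ entries in total. With $\alpha=(K+\lambda I)^{-1}y$ we have
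\[
(K^S+\lambda I)^{-1}y-\alpha=(K^S+\lambda I)^{-1}(K-K^S)\alpha ,
\]
and the right side has norm at most $(\beta/\lambda)\|\alpha\|\le\eps\|\alpha\|$.

(ii) Run Theorem~\ref{thm:main} with $\min\{n,\lceil k/\eps\rceil\}$ in place of $k$. Then $E=K-K^S$ satisfies $0\preceq E\preceq\beta I$ with $k\beta\le\eps\tau_k(K)$. The matrix $K-[K^S]_k$ is PSD, and $\sigma_j(K^S)\ge\sigma_j(K)-\beta$ by Weyl's inequality. Hence
\[
\|K-[K^S]_k\|_*=\tr K-\sum_{j\le k}\sigma_j(K^S)\le\tau_k(K)+k\beta\le(1+\eps)\tau_k(K).
\]
The kernel $k$-means cost of a clustering is $\tr((I-\Pi)K)$, where $\Pi$ projects onto the span of the indicator vectors of the clusters. In particular, it is at least $\tau_k(K)$. Let $\Pi$ belong to a $\rho$-approximate clustering for $K^S$, and let $\Pi^*$ belong to an optimal clustering for $K$. Then
\begin{align*}
\tr((I-\Pi)K)&\le\tr((I-\Pi)K^S)+\tr E\\
&\le\rho\tr((I-\Pi^*)K^S)+\tr((I-\Pi^*)E)+k\beta\\
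&\le(\rho+\eps)\tr((I-\Pi^*)K).\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:indef}}\label{app:indef}
\begin{proof}[Proof of part (i)]
Let $M=\max\{n,\|A\|_*\}$. The singular value decomposition gives vectors $u_i,v_j$ with $A_{ij}=u_i^Tv_j$ and $\sum_i\|u_i\|^2=\sum_j\|v_j\|^2=\|A\|_*\le M$. Let $h$ be the integer with $\gamma^{-1/2}\le2^h<2\gamma^{-1/2}$.

Put row $i$ in the class $R_a$, where $a$ is the smallest element of $\{0,\dots,h-1\}$ with $\|u_i\|^2\le4^aM/n$. If there is no such element, put it in $R_h$. For $a\ge1$, every row in $R_a$ has $\|u_i\|^2>4^{a-1}M/n$. Thus $|R_a|\le4^{1-a}n$, and this also holds for $a=0$. Define column classes $R'_0,\dots,R'_h$ from the $v_j$ in the same way. Let $F^{ab}$ be the submatrix of $A\circ(W-J)$ on $R_a\times R'_b$.

If $a+b<h$, then Lemma~\ref{lem:schur} and G2 give
\[
\|F^{ab}\|\le\gamma n\cdot2^{a+b}M/n=\gamma\,2^{a+b}M .
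\]
If $a+b\ge h$, we use that $|A_{ij}(W_{ij}-1)|\le W_{ij}+1$, by A2 and G1. Entrywise domination by a nonnegative matrix implies domination in spectral norm. Since $W+J=2J+(W-J)$, we get
\[
\|F^{ab}\|\le2\sqrt{|R_a||R'_b|}+\gamma n\le8\cdot2^{-a-b}n+\gamma n .
\]
These upper bounds form a symmetric nonnegative matrix of order $h+1$. Its norm is at least $\|A\circ(W-J)\|$ and at most its largest row sum. Summing the two geometric series and using $h+1\le2^h$, we conclude that
\[
\|A\circ(W-J)\|\le\gamma2^hM+16\cdot2^{-h}n+(h+1)\gamma n\le20\sqrt\gamma\,M=\eps M.\qedhere
\]
\end{proof}

All our lower bounds use the following setup. Suppose that a run of an algorithm reads $Q$ entries. Call two distinct indices $i,j$ \emph{neighbors} if $(i,j)$ or $(j,i)$ was read. Put $D=4Q/n$, and call an index \emph{light} if it has at most $D$ neighbors. The degrees sum to at most $2Q$, so at least $n/2$ indices are light.

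Let $R$ be a set of $r$ light indices with $1\le r\le n/2$, and let $R^c$ be its complement. Let $B$ be the $R\times R^c$ matrix with $B_{ij}=0$ if $i,j$ are neighbors and $B_{ij}=1$ otherwise. If $Q\le n^2/16$, then
\begin{equation}\label{eq:B}
\|B\|\ge\sqrt{rn/8},\qquad\|B\|_*\le\sqrt{rn}+r\sqrt D .
\end{equation}
Indeed, $D\le n/4\le|R^c|/2$, so every row of $B$ sums to at least $|R^c|/2$. Testing $B$ against constant unit vectors gives $\|B\|\ge\frac12\sqrt{r|R^c|}$, which implies the first bound. For the second, the all-ones matrix of this shape has nuclear norm at most $\sqrt{rn}$, and each of the $r$ rows of $J-B$ has Euclidean norm at most $\sqrt D$.

\begin{proof}[Proof of part (ii)]
Run the algorithm on the zero matrix. Its estimate is at most $\eps n$. We may assume that $Q\le n^2/16$. Take $r=\lceil100\eps^2n\rceil$. The assumptions on $\eps$ give $r\le101\eps^2n\le n/2$.

Let $A$ be the symmetric matrix that equals $B$ on $R\times R^c$, equals $B^T$ on $R^c\times R$, and is zero elsewhere. It vanishes on every entry that was read, so the algorithm returns the same estimate on $A$. Also $\|A\|=\|B\|$ and $\|A\|_*=2\|B\|_*$. Correctness on $A$ and \eqref{eq:B} give
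\[
\sqrt{rn/8}\le\eps n+\eps\big(n+2\sqrt{rn}+2r\sqrt D\big).
\]
Since $1/\sqrt8-2\eps\ge0.3$ and $\sqrt{rn}\ge10\eps n$, it follows that $3\eps n\le2\eps n+2\eps r\sqrt D$. Thus $\sqrt D\ge n/(2r)\ge1/(202\eps^2)$, and $Q=nD/4=\Omega(n/\eps^4)$.
\end{proof}

\section{Proofs of Claims~\ref{cl:one} and~\ref{cl:frob}}\label{app:claims}
We keep the notation of Appendix~\ref{app:indef}.

\begin{proof}[Proof of Claim~\ref{cl:one}]
The set of entries read does not depend on the input. Assume that $Q\le n^2/16$, and take $r=\lfloor n/2\rfloor\ge n/4$. Let $e_0$ and $e_j$, $j\in R^c$, be orthonormal vectors. For each choice of sign, define
\[
\phi_j=\frac{e_0+e_j}{\sqrt2}\quad(j\in R^c),\qquad
\phi_i=\frac{\pm1}{\sqrt{D+1}}\Big(e_0-\sum_{j\in R^c:\ B_{ij}=0}e_j\Big)\quad(i\in R),
\]
with the same sign for all $i\in R$. All these vectors have norm at most one, so the two Gram matrices $K^+$ and $K^-$ satisfy A1 and A2.

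The two matrices agree on $R\times R$ and on $R^c\times R^c$. On $R\times R^c$ they equal $\pm B/\sqrt{2(D+1)}$. Hence they agree on every entry that is read, and the algorithm returns the same output for both. By \eqref{eq:B},
\[
2\eps n\ge\|K^+-K^-\|=\frac{\sqrt2\,\|B\|}{\sqrt{D+1}}\ge\frac{n}{4\sqrt{D+1}}.
\]
So $D+1\ge1/(64\eps^2)\ge4$. This gives $D\ge1/(128\eps^2)$ and $Q\ge n/(512\eps^2)$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:frob}]
\emph{Upper bound.} Let $Y=[K]_k$ and $f=\|K-Y\|_F$. Run Theorem~\ref{thm:main} with $\ell=\lceil\sqrt{8nk}\rceil$ in place of $k$, noting that $k\le\ell\le n$. This reads $O(n^{3/2}k^{1/2})$ entries. By the Cauchy--Schwarz inequality, $E=K-K^S$ satisfies
\[
\|E\|\le\tau_k(K)/\ell\le\sqrt n\,f/\ell\le f/\sqrt{8k}.
\]
Return $X=[K^S]_k$, and put $x=\|K-X\|_F$. Expand the inequality $\|K^S-X\|_F^2\le\|K^S-Y\|_F^2$ and use that $Y-X$ has rank at most $2k$. This gives
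\[
x^2-f^2\le2\tr(E(Y-X))\le2\|E\|\sqrt{2k}\,\|Y-X\|_F\le f(x+f),
\]
and hence $x\le2f$.

\emph{Lower bound.} Run the algorithm on the identity matrix. Put $t=\lceil\sqrt{8n/k}\rceil+1$. Since $n\ge576k$, we have $t\le3\sqrt{n/k}$ and $2kt\le n/4$.

Suppose that $t(D+1)\le n/4$. Then we can greedily choose $2k$ disjoint sets of $t$ light indices, none of which contains two neighbors. Indeed, at least $n/4$ light indices are unused when a new set is started, and each choice excludes at most $D+1$ of them.

Form $K^+$ from the identity by filling the principal submatrices on the first $k$ sets with ones. Form $K^-$ in the same way from the other $k$ sets. Both matrices are PSD and agree with the identity on the entries read. Both are within $\sqrt n$ of a rank-$k$ matrix in Frobenius norm, so the common output is within $2\sqrt n$ of each. But $\|K^+-K^-\|_F^2=2kt(t-1)>16n$, which is a contradiction.

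Hence $D+1>n/(4t)\ge\sqrt{nk}/12\ge2$. It follows that $D\ge\sqrt{nk}/24$ and $Q=\Omega(n^{3/2}k^{1/2})$.
\end{proof}

\section{Proofs of the lemmas behind Theorem~\ref{thm:main}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bss}]
This is the argument of \cite{BSS12}, with both barriers started at distance $C+\lambda I$. Discard the zero vectors. If none remain, there is nothing to prove. Otherwise work in the span of the $z_i$, where $C\succ0$. This suffices because $C$ and $\wt C$ vanish on the orthogonal complement. Put
\[
a=4dq,\qquad T=8dq^2,\qquad\eta=\frac1{a+2d},\qquad\theta=\frac1{a-d}.
\]
We construct $X_0=0,X_1,\dots,X_T$, adding a positive multiple of one $z_iz_i^T$ at each step. We maintain that
\[
M_t=X_t+(1-t\eta)C+\lambda I\qquad\text{and}\qquad N_t=(1+t\theta)C+\lambda I-X_t
\]
are positive definite, with $\tr(CM_t^{-1})\le d$ and $\tr(CN_t^{-1})\le d$. For $t=0$ both traces equal $d_\lambda(C)$. Assume the invariant for some $t<T$, and put $M=M_t-\eta C$ and $N=N_t+\theta C$.

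\emph{Lower barrier.} Let $\mu_j>0$ be the eigenvalues of $C^{1/2}M_t^{-1}C^{1/2}$. They sum to at most $d$, so $\eta\mu_j\le1/2$. Hence $M\succ0$, and $C^{1/2}M^{-1}C^{1/2}$ has eigenvalues $\nu_j=\mu_j/(1-\eta\mu_j)\in[\mu_j,2\mu_j]$. Define
\[
\Delta=\tr(CM^{-1})-\tr(CM_t^{-1}),\qquad
\ell_i=\frac{z_i^TM^{-1}CM^{-1}z_i}{\Delta}-z_i^TM^{-1}z_i .
\]
We have $0<\Delta=\eta\sum_j\mu_j\nu_j\le\eta\sum_j\nu_j^2$. Since $\sum_iz_iz_i^T=C$, this gives
\[
\sum_i\ell_i=\frac{\sum_j\nu_j^2}{\Delta}-\sum_j\nu_j\ge\frac1\eta-2d=a .
\]

\emph{Upper barrier.} Let $\mu'_j>0$ be the eigenvalues of $C^{1/2}N_t^{-1}C^{1/2}$. Then $C^{1/2}N^{-1}C^{1/2}$ has eigenvalues $\nu'_j=\mu'_j/(1+\theta\mu'_j)\le\mu'_j$. Define
\[
\Delta'=\tr(CN_t^{-1})-\tr(CN^{-1}),\qquad
u_i=\frac{z_i^TN^{-1}CN^{-1}z_i}{\Delta'}+z_i^TN^{-1}z_i .
\]
We have $\Delta'=\theta\sum_j\mu'_j\nu'_j\ge\theta\sum_j(\nu'_j)^2>0$, and therefore $\sum_iu_i\le1/\theta+d=a$.

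\emph{The step.} Some index $i$ thus has $u_i\le\ell_i$. Put $X_{t+1}=X_t+z_iz_i^T/u_i$. Since $u_i>z_i^TN^{-1}z_i>0$, both $M_{t+1}=M+z_iz_i^T/u_i$ and $N_{t+1}=N-z_iz_i^T/u_i$ are positive definite. By the Sherman--Morrison formula,
\begin{align*}
\tr(CM_{t+1}^{-1})&=\tr(CM^{-1})-\frac{z_i^TM^{-1}CM^{-1}z_i}{u_i+z_i^TM^{-1}z_i}\le\tr(CM^{-1})-\Delta=\tr(CM_t^{-1}),\\
\tr(CN_{t+1}^{-1})&=\tr(CN^{-1})+\frac{z_i^TN^{-1}CN^{-1}z_i}{u_i-z_i^TN^{-1}z_i}=\tr(CN^{-1})+\Delta'=\tr(CN_t^{-1}).
\end{align*}
So the invariant holds for $t+1$. The span has dimension at most $m$, so a step takes $O(m^3)$ operations.

After $T$ steps we have $(T\eta-1)C-\lambda I\preceq X_T\preceq(T\theta+1)C+\lambda I$. Put $\wt C=(a/T)X_T$. The lemma follows from $a/T=\frac1{2q}$, $a\eta\ge1-\frac1{2q}$ and $a\theta\le1+\frac1{2q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
Let $Y=(I-P_S)\Phi$. By \eqref{eq:nys}, $K-K^S=Y^TY\succeq0$. Multiply the hypothesis by $I-P_S$ on both sides. The sum over $S$ vanishes, which leaves $YY^T\preceq\beta I$. Hence $Y^TY\preceq\beta I$.
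\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reduce}]
Write $\tau=\tau_k(C)$ and $\lambda=\tau/k$. Let $\Pi_0$ be the projection onto $\min\{k,\operatorname{rank}C\}$ top eigenvectors of $C$, so that $\tr((I-\Pi_0)C)=\tau$. Append one coordinate to each vector:
\[
z_i=\big(v_i,\ \|(I-\Pi_0)v_i\|\big),\qquad C'=\sum_iz_iz_i^T .
\]
The Gram matrix of the $z_i$ can be computed from that of the $v_i$. The last diagonal entry of $C'$ is $\tau$, and deleting its last row and column leaves $C$. By interlacing, $\tau_{k+1}(C')\le\tau$. If $\tau>0$, this gives $d_\lambda(C')\le k+1+\tau/\lambda\le3k$. If $\tau=0$, then $d_0(C')=\operatorname{rank}C'\le k+1\le3k$.

Apply Lemma~\ref{lem:bss} to the $z_i$ with $d=3k$. It returns at most $24kq^2$ nonzero weights. Use them to form $\wt C=\sum_iw_iv_iv_i^T$, and put $E=\wt C-C$. Restricting the conclusion of Lemma~\ref{lem:bss} to the original coordinates, and then to the last coordinate, gives
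\begin{equation}\label{eq:E}
-\tfrac1q(C+\lambda I)\preceq E\preceq\tfrac1q(C+\lambda I),\qquad
\tr((I-\Pi_0)E)\le\frac{\tau+\lambda}q\le\frac{2\tau}q .
\end{equation}
The leftmost inequality is (a).

For (b), let $c=\tr((I-\Pi)C)$ and recall that $c\ge\tau$. Let $\Pi_1$ be the projection onto the sum of the ranges of $\Pi$ and $\Pi_0$. Then $\Pi_1-\Pi_0\preceq I-\Pi_0$ and $\Pi_1-\Pi\preceq I-\Pi$, and both differences are projections of rank at most $k$. By \eqref{eq:E},
\begin{align*}
\tr((I-\Pi)E)&=\tr((I-\Pi_0)E)-\tr((\Pi_1-\Pi_0)E)+\tr((\Pi_1-\Pi)E)\\
&\le\frac{2\tau}q+\frac{\tau+k\lambda}q+\frac{c+k\lambda}q=\frac{5\tau+c}{q}\le\frac{6c}q.\qedhere
\end{align*}
\end{proof}

\end{document}
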